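# What Degrees Guarantee for Causal Discovery: Sharp Deviation Bounds on Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chevalley, Mehrjou and Schwab bound the fluctuations of the false-negative rate (FNR) of a causal order learned from random single-variable interventions. Their rates for sparse and scale-free graphs are derived from node degrees. We determine what degrees can guarantee. Assume $\epsilon$-interventional faithfulness, and let each of $d$ variables be targeted with probability $p=1-q$. For every list of out-degree bounds, each at least two, we find the worst-case deviation width of the FNR up to factors depending only on $p$. The lower bound holds for every estimator.

For maximum out-degree $\Delta$, the width is $d^{-\min\{1/2,\ \log(1/q)/\log\Delta\}}$, with a phase transition at $q^2\Delta=1$. For power-law out-degrees with any exponent $\gamma>2$, it is $(\log d)^{-\eta}$, where $\eta=\log(1/q)/\log\frac{\gamma-1}{\gamma-2}$. This width always vanishes, is never polynomially small, and has no transition at $\gamma=3$. Finally, when interventions reveal only children, we construct bounded-degree graphs on which the FNR of the Intersort score maximizer is bimodal for a suitable $p$, however ties are broken.

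## 1 Introduction

Large perturbation screens intervene on some of the variables of a system and record which other variables respond. These responses determine an approximate causal order. A screen is usually run with a single set of targets, so it matters how much the error depends on which targets were drawn.

Chevalley, Mehrjou and Schwab [1] study this question for the FNR, the fraction of edges that point backwards in the learned order. They state deviation widths of $\log d/\sqrt d$ for sparse Erdős–Rényi graphs and $d^{\beta-1/2}$ for Barabási–Albert graphs, where $\beta=1/(\gamma-1)$. They conclude that scale-free structure with $\gamma>3$ stabilizes causal discovery. Both rates equal the maximum degree divided by $\sqrt d$. Both rest on a *local influence* rule, which says that changing one target affects only the edges at that node. Without this rule, their fixed-graph bound counts all ancestors and descendants, and it is vacuous even on a path.

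We obtain three results.

First, under the main faithfulness assumption of [1], we prove a deviation inequality for every directed acyclic graph (DAG). It discounts descendants by their distance and counts each node only once (Theorem 5).

Second, we show that this inequality is optimal in every class defined by out-degree bounds, against all estimators (Theorem 6). Evaluating it gives the rates in Table 1 (Theorems 7 and 8).

Third, we consider the restricted model in which only children respond. In [1, Lemma 4], local influence is presented as a consequence of that model. We show that it fails there for every tie-breaking rule, and that concentration can fail with it (Theorem 9).

**Table 1: Summary of theoretical results.** The last column gives matching upper and lower bounds for fixed $p$. The lower bounds use graphs of in-degree at most two.

| Out-degrees | Width in [1], assuming local influence | Worst-case width under Assumption 1 |
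|---|---|---|
| At most $\Delta$, with $q^2\Delta\le1$ | $d^{-1/2}$ | $d^{-1/2}$ |
| At most $\Delta$, with $q^2\Delta>1$ | $\Delta\,d^{-1/2}$ | $d^{-\log(1/q)/\log\Delta}$ |
| At most $\log d$ | $d^{-1/2}\log d$ | $d^{-\log(1/q)/\log\log d}$ |
| Power law, $\gamma>2$ | $d^{\beta-1/2}$ | $(\log d)^{-\eta}$ |
| At most $d^\beta$ | $d^{\beta-1/2}$ | constant |

## 2 Related work

Classical work counts the experiments needed to identify a DAG [3] and characterizes what a given set of experiments identifies [4]. For random graphs, Katz et al. [5] study interventional equivalence classes in the Erdős–Rényi model. Engel and Schmid [6] study observational equivalence classes under preferential attachment.

Ordering variables by their responses to interventions goes back to Tian and Pearl [7]. Chevalley, Schwab and Mehrjou [2] introduced $\epsilon$-interventional faithfulness and the Intersort score. Their bound on the mean error involves the sets that we call witness sets. Mazaheri, Zhang and Uhler [8] weaken the faithfulness assumption and study identification. The closest work is [1], which to our knowledge contains the only earlier deviation bounds for this problem. It gives no lower bounds.

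Several of our tools come from elsewhere. The Gaussian tail bound uses Marton's relative-entropy method [9]. The threshold $q^2\Delta=1$ has the form of the Kesten–Stigum condition for branching processes [10]. The shallow scale-free tree behind Theorem 8 is the minimum-diameter construction of Cohen and Havlin [11]. Theorem 9 is guided by the ratio rule for scheduling under precedence constraints [12].

## 3 Definitions and Notations

Let $\mathcal G=(V,E)$ be the DAG of a structural causal model (SCM), with $d\ge2$ nodes and at least one edge. The set $\mathrm{An}(j)$ consists of $j$ and its ancestors. We write $\mathrm{dist}(k,j)$ for the length of a shortest directed path from $k$ to $j$, or $\infty$ if there is none. "Connected" refers to the underlying undirected graph.

Each node joins the target set $\mathcal I$ independently with probability $p\in(0,1)$, and $q=1-p$. Let $D_{kj}$ be the distance between the observational law of $X_j$ and its law under the intervention on $k$. In any SCM, $D_{kj}=0$ when $k\notin\mathrm{An}(j)$. Our upper bounds allow any distance. For the lower bounds we use total variation and $0<\epsilon<1$.

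**Assumption 1 ($\epsilon$-interventional faithfulness [2]).** For $k\ne j$, we have $D_{kj}>\epsilon$ if and only if $k\in\mathrm{An}(j)$.

In the *restricted* version, $D_{kj}>\epsilon$ if and only if $(k,j)\in E$. We use Assumption 1 everywhere except in Section 4.4.

For a constant $c>\epsilon$, the Intersort score of an order $\pi$ is
$$S(\pi)=\sum_{k\in\mathcal I}\ \sum_{j:\,\pi(k)<\pi(j)}\big(D_{kj}-\epsilon+cd\,\mathbf 1\{D_{kj}>\epsilon\}\big).$$
The error $f(\pi)$ is the number of edges $(i,j)$ with $\pi(i)>\pi(j)$. The FNR is $g(\pi)=f(\pi)/|E|$.

The *witness set* of an edge $e=(i,j)$ is
$$W_e=\{i\}\cup\big(\mathrm{An}(j)\setminus\mathrm{An}(i)\big).$$
It contains both endpoints of $e$. Put
$$Z_e=\mathbf 1\{W_e\cap\mathcal I=\emptyset\},\qquad T=\sum_{e\in E}Z_e,\qquad \mu(\mathcal G)=\frac{\mathbb E T}{2|E|}.$$

Variables are presented under distinct numerical *labels*. An *estimator* is a possibly randomized rule that outputs an order. It sees the labelled target set and the full joint observational and interventional distributions, and it may know $p$ and the unlabelled graph. When comparing estimators we draw the labels uniformly at random, so that they carry no information.

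Lemmas 2 and 4 show that $\mu(\mathcal G)$ is the minimax expected FNR. We define the *deviation width* as the unavoidable overshoot above this level:
$$\sigma(\mathcal G)=\inf_{\hat\pi}\ \sup_{\mathcal C}\ \mathbb E\big(g(\hat\pi)-\mu(\mathcal G)\big)_+ .$$
Here $\mathcal C$ ranges over SCMs on $\mathcal G$, with their interventions, that satisfy Assumption 1. Note that $\mathbb E(g-\mu)_+\le(\mathbb Eg-\mu)_++\sqrt{\operatorname{Var}g}$. A lower bound on $\sigma$ therefore forces every estimator to pay either in its mean or in its standard deviation.

## 4 Theoretical Results

We first fix a tie-breaking rule under which the errors of the score maximizer can be described exactly.

**Lemma 2 (Exact error set).** *There is a deterministic rule that selects a maximizer $\pi^\star$ of $S$ with the following property. An edge $e=(i,j)$ is misoriented if and only if $Z_e=1$ and $i$ has a larger label than $j$.*

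*The same holds for the order that sorts the nodes $v$ by $|\mathrm{An}(v)\cap\mathcal I|$, breaking ties first in favour of targets and then by label.*

We write $f^\star$ and $g^\star$ for the common error and FNR of these two orders. The second order is computable in time $O(d^2)$, so our upper bounds do not require optimizing the score.

**Remark 3.** In [2, Lemma 4], every maximizer is said to orient the edges with $Z_e=0$ correctly. In fact the choice of maximizer matters. Take the edges $a\to i\to j$, $k\to j$, $k\to u$ and $k\to v$, with $\mathcal I=\{a,k\}$. Then $(k,u,v,a,j,i)$ maximizes the score, although $k\in W_{(i,j)}$.

No estimator can do better than a coin flip on the remaining edges.

**Lemma 4 (Unwitnessed edges).** *Every DAG carries an SCM satisfying Assumption 1 in which, under random labels, every estimator has $\mathbb E[f\mid\mathcal I]\ge T/2$.*

### 4.1 Setting I: Fixed Graph, Random Interventions

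The status of a node matters to a distant edge only if no node along the way is targeted. Its influence should therefore decay like $q^{\mathrm{dist}}$.

An *out-forest* $F$ is a disjoint union of rooted trees whose edges point away from the roots. Single nodes count as trees. Define
$$w(\tau)=\sum_{v\in\tau}q^{\mathrm{depth}(v)},\qquad \|F\|^2=\sum_{\text{trees }\tau\text{ of }F}w(\tau)^2,\qquad \Lambda(\mathcal G)=\max_{F\subseteq\mathcal G}\|F\|,$$
where the maximum is over spanning out-forests of $\mathcal G$. We always have $\sqrt d\le\Lambda(\mathcal G)\le d$.

**Theorem 5 (Deviation bounds for every DAG).** *Let $\Lambda=\Lambda(\mathcal G)$.*

1. ***Variance.*** *For fixed or uniformly random labels, $\sqrt{\operatorname{Var}f^\star}\le16\Lambda/p^2$.*
2. ***Gaussian tails.*** *If all in-degrees are at most $m$, then for fixed labels and all $t>0$,*
$$P\big(|f^\star-\mathbb Ef^\star|\ge t\big)\le2\exp\Big(-\frac{p^2t^2}{8m^2\Lambda^2}\Big).$$

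The corresponding scale in [1, Lemma 3 and Theorem 7] is $\big(\sum_k(|\mathrm{Anc}(k)|+|\mathrm{Desc}(k)|)^2\big)^{1/2}$, with proper ancestors and descendants. A tree rooted at $k$ has weight at most $1+|\mathrm{Desc}(k)|$. So on a graph without isolated nodes, $\Lambda$ is at most twice that scale. It can be far smaller: on a path, the earlier scale has order $d^{3/2}$, while $\Lambda\le\sqrt{d/p}$.

To state the converse, call a list $b=(b_1,\dots,b_d)$ of integers $b_k\ge2$ a *degree budget*. A graph on $V=\{1,\dots,d\}$ *obeys* $b$ if each node $k$ has at most $b_k$ children. Set
$$\sigma(b)=\max\{\sigma(\mathcal G):\mathcal G\text{ is a connected DAG obeying }b\},$$
$$\Lambda(b)=\max\{\|F\|:F\text{ is an out-forest on }V\text{ obeying }b\}.$$

**Theorem 6 (Worst case for every degree budget).** *For every $d\ge2$ and every degree budget $b$,*
$$\frac{pq^2}{32}\cdot\frac{\Lambda(b)}d\ \le\ \sigma(b)\ \le\ \frac{32}{p^2}\cdot\frac{\Lambda(b)}d .$$
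*The same bounds hold for the largest standard deviation of $g^\star$ over these DAGs and over fixed labellings. Both lower bounds hold already for DAGs of in-degree at most two.*

The construction places a directed path beside a forest and gives each forest node one parent on that path. The witness set of this new edge contains the whole branch from the root to the forest node, and only one other node. Many edges then depend on whether the root is targeted.

### 4.2 Setting II: Bounded Out-Degree

In a $\Delta$-ary tree of depth $r$, the last level has discounted size $(q\Delta)^r$. Independent fluctuations of its nodes contribute $\Delta^{r/2}$. The first quantity dominates exactly when $q^2\Delta>1$.

**Theorem 7 (Phase transition).** *Let $b=(\Delta,\dots,\Delta)$, where $\Delta\ge2$ may depend on $d$, and let*
$$\alpha=\min\Big\{\frac12,\ \frac{\log(1/q)}{\log\Delta}\Big\}.$$
*Then*
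$$\frac{pq^3}{32}\,d^{-\alpha}\le\sigma(b)\le\frac{160}{p^2}\,d^{-\alpha}.$$

For fixed $\Delta$, the rate $d^{-1/2}$ holds uniformly if and only if $p\ge1-\Delta^{-1/2}$. For fixed $p$, a bound on the maximum out-degree guarantees concentration if and only if $\Delta=d^{o(1)}$. In particular, the bound $\Delta=O(d^\beta)$ used in [1] for Barabási–Albert graphs does not by itself give concentration under Assumption 1, for any $\beta>0$.

### 4.3 Setting III: Scale-Free Out-Degrees

A power law also limits the number of hubs. With exponent $\gamma$, the $k$-th largest degree has order $(d/k)^\beta$, where $\beta=1/(\gamma-1)$. A tree with these degrees needs order $\log\log d$ levels to reach a constant fraction of the nodes, and each level costs a factor $q$.

**Theorem 8 (Polylogarithmic width).** *Fix $\gamma>2$, $K\ge2$ and $p$, and let $b_k=\lfloor K(d/k)^\beta\rfloor$. Then*
$$\sigma(b)=\Theta\big((\log d)^{-\eta}\big),\qquad \eta=\frac{\log(1/q)}{\log\frac{\gamma-1}{\gamma-2}}.$$

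Thus $g^\star$ concentrates on every connected DAG obeying this budget. This includes the range $2<\gamma\le3$, where the width in [1] does not vanish. On the other hand, no value of $\gamma$ guarantees a polynomial rate. The graphs giving the lower bound can be chosen to be scale-free themselves: their first $\Omega(d)$ nodes use their whole budgets.

### 4.4 Setting IV: Restricted Faithfulness

When only children respond, each intervention reveals only local information. The score, however, is optimized globally. Two large groups of nodes can compete for the front of the order, with the outcome decided by the random targets.

**Theorem 9 (Bimodality at bounded degree).** *For every $\zeta\in(0,1/4]$ there is a constant $\Delta$ with the following property. For all large $d$ divisible by $5$, there is a restricted $\epsilon$-interventionally faithful SCM on $d$ nodes, with all total degrees at most $\Delta$, such that for every rule selecting a maximizer of $S$ from the data, some $p\in[\frac12-\zeta,\frac12+\zeta]$ gives*
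$$P\big(f\ge d/50\big)=\tfrac12,\qquad P\big(f\le d/500\big)=\tfrac12-O(1/d).$$

Since $|E|\le\Delta d/2$, the FNR fluctuates by a constant. If one target could change $f$ by at most its degree, McDiarmid's inequality would give fluctuations $O(d^{-1/2})$ for every $p$. Hence [1, Lemma 4] is false for every tie-breaking rule. The local influence rule behind [1, Theorems 9 and 11] is therefore an additional hypothesis, which does not follow from restricted faithfulness.

## 5 Illustration of the Rates

Table 2 evaluates our formulas at the intervention probabilities and degree exponents used in the experiments of [1]. The intervention probability enters the exponent, which it does not do in the rates of [1].

**Table 2: Exponents in Theorems 7 and 8.**

| $p$ | Critical degree $q^{-2}$ | $\alpha$ at $\Delta=16$ | $\eta$ at $\gamma=7/3$ | $\eta$ at $\gamma=3$ | $\eta$ at $\gamma=5$ |
|---|---|---|---|---|---|
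| 0.25 | 1.78 | 0.10 | 0.21 | 0.42 | 1 |
| 0.5 | 4 | 0.25 | 0.5 | 1 | 2.41 |
| 0.75 | 16 | 0.5 | 1 | 2 | 4.82 |

## 6 Limitations

Our lower bounds concern the worst graph with given degree bounds. They do not show that the rates in [1] fail on typical Erdős–Rényi or Barabási–Albert graphs, and $\Lambda(\mathcal G)$ can overestimate the fluctuations on a particular graph. The prefactors in our upper and lower bounds depend differently on $p$.

As in [1], distributions are known exactly. The SCM in Lemma 4 violates classical faithfulness, which Assumption 1 permits. Theorem 9 concerns the score maximizer only, and its value of $p$ may depend on $d$ and on the tie-breaking rule.

## 7 Conclusion

Under $\epsilon$-interventional faithfulness, the stability that out-degrees guarantee is determined by how quickly a tree with those degrees can grow. This gives a phase transition for bounded degrees and a polylogarithmic rate for power laws. Under restricted faithfulness, even bounded degrees do not stabilize the score maximizer. Faster rates for particular random graph models must use more than degree bounds.

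## Appendix A: Standard Inequalities

**Entropy bound.** Let $\xi_1,\dots,\xi_d$ be independent Bernoulli$(q)$ variables under $P$. For an event $\mathcal A$ of positive probability, put $Q=P(\cdot\mid\mathcal A)$ and $\delta_k=Q(\xi_k=1\mid\xi_1,\dots,\xi_{k-1})-q$. The chain rule for relative entropy and Pinsker's inequality give
$$\mathbb E_Q\sum_k\delta_k^2\le\tfrac12\log\frac1{P(\mathcal A)}.\tag{1}$$

**Khintchine's inequality [13].** For independent uniform signs $s_k$ and real numbers $\lambda_k$,
$$\mathbb E\Big|\sum_k\lambda_ks_k\Big|\ge\frac{\|\lambda\|_2}{\sqrt2}.\tag{2}$$

## Appendix B: Proofs

Throughout, $\xi_k=\mathbf 1\{k\notin\mathcal I\}$.

### Proof of Lemma 2

Put $\nu(v)=|\mathrm{An}(v)\cap\mathcal I|$, which is observable under Assumption 1. For an edge $e=(i,j)$ we have $\nu(i)\le\nu(j)$, with equality exactly when $W_e\setminus\{i\}$ contains no target. In that case $j\notin\mathcal I$, so the sorting rule puts $i$ first if $i\in\mathcal I$ and uses the labels otherwise. This proves the claim for the sorting rule.

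**Step 1: Maximizers respect all detected pairs.** Write $k\prec j$ if $k\in\mathcal I$ is a proper ancestor of $j$. This is a strict partial order, and
$$S(\pi)=\sum_{k\prec j,\ \pi(k)<\pi(j)}(D_{kj}+cd)\ -\ \epsilon\sum_{k\in\mathcal I}\big(d-\pi(k)\big).$$
Suppose that $\pi$ inverts $\ell\ge1$ pairs of $\prec$. By transitivity, swapping the two nodes of an inverted pair strictly reduces the number of inverted pairs. So at most $\ell$ swaps remove them all. In total, the first term gains at least $\ell cd$ and the second loses less than $\ell\epsilon d$. Hence $\pi$ is not a maximizer.

**Step 2: The rule.** Take the lexicographically first maximizer. Call a maximal block of consecutive non-targets a *run*. If a target $k$ immediately precedes a run, then every node of the run descends from $k$. Otherwise, moving that node just before $k$ would raise the score by $\epsilon$. So each non-target lies in the run that follows its last targeted ancestor, or in the initial run if it has none.

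Reordering a run does not change the score. Obtain $\pi^\star$ by sorting each run by $\nu$ and then by label.

**Step 3: The errors.** Let $e=(i,j)$. If $i\in\mathcal I$, Step 1 orients $e$ correctly. Otherwise, all targeted ancestors of $i$ precede $j$, so $j$ lies in the run of $i$ or after it. If $Z_e=0$, then $\nu(j)>\nu(i)$, and $e$ is oriented correctly. If $Z_e=1$, then $i$ and $j$ are non-targets with the same targeted ancestors. They lie in the same run and are ordered by label. ∎

### Proof of Lemma 4

Let $X_j=N_j+\max_{i\in\mathrm{Pa}(j)}\lfloor X_i\rfloor$, where the $N_j$ are independent and uniform on $[0,1)$, and an empty maximum is $0$. The intervention on $k$ makes $X_k$ uniform on $[1,2)$.

In every regime the variables are independent. Under the intervention on $k$, the variable $X_j$ is uniform on $[1,2)$ if $k\in\mathrm{An}(j)$, and uniform on $[0,1)$ otherwise. So Assumption 1 holds.

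Fix $\mathcal I\subseteq V$ and an edge $e=(i,j)$ with $Z_e=1$. Neither endpoint is a target, and both have the same targeted ancestors. Exchanging their labels therefore leaves the data unchanged. Any given order of the labels misorients $e$ under exactly one of the two labellings. Hence $e$ is misoriented with conditional probability $1/2$. Summing over these edges proves the lemma. ∎

### Proof of Theorem 5

Fix a topological order of $\mathcal G$. In this proof, "earlier" and "later" refer to that order.

**Step 1: A dual bound.** For $x\in[0,\infty)^V$, put $\phi_x(j)=\max_kx_kq^{\mathrm{dist}(k,j)}$. We claim that
$$\sum_j\phi_x(j)\le\Lambda\|x\|_2.\tag{3}$$
We have $\phi_x(j)=\max\{x_j,\ q\max_{i\in\mathrm{Pa}(j)}\phi_x(i)\}$. Make $j$ a root if $\phi_x(j)=x_j$, and otherwise attach it to a maximizing parent. In the resulting out-forest, $\phi_x(j)=x_{\mathrm{root}}\,q^{\mathrm{depth}(j)}$. The left side of (3) thus equals $\sum_\tau x_{\mathrm{root}(\tau)}w(\tau)$, and Cauchy–Schwarz gives the claim.

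**Step 2: The shape of witness sets.** Let $e=(i,j)$ and $k\in W_e$. Let $a=a(e,k)$ and $u=u(e,k)$ count the elements of $W_e$ that are later and earlier than $k$, respectively. Let $s=s(e)$ count the parents of $j$ that are later than $i$. Then
$$a\ge\mathrm{dist}(k,j),\qquad a+u\ge\mathrm{dist}(k,j)+s.\tag{4}$$

To see this, take a shortest path from $k$ to $j$. If $k=i$, this path is the edge $e$. Otherwise $k\notin\mathrm{An}(i)$, so no node of the path lies in $\mathrm{An}(i)$. In both cases the path lies in $W_e$, which gives the first inequality.

The set $W_e$ also contains $i$ and the $s$ later parents of $j$. A shortest path to $j$ contains at most one parent of $j$. Hence $a+u+1=|W_e|\ge\mathrm{dist}(k,j)+1+s$, which is the second inequality.

**Step 3: The variance.** By Lemma 2, $f^\star=\sum_eY_eZ_e$, where $Y_e$ indicates that the labels of $e$ are inverted. Random labels can be generated by ranking independent uniform marks on the nodes. So, for fixed or random labels, two terms with disjoint witness sets are independent. This gives
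$$\operatorname{Var}f^\star\le\sum_{e,e':\,W_e\cap W_{e'}\neq\emptyset}q^{|W_e\cup W_{e'}|}.$$

Let $k$ be the last common element of $W_e$ and $W_{e'}$. The parts of the two sets after $k$ are disjoint, so
$$|W_e\cup W_{e'}|\ge a(e,k)+a(e',k)+\tfrac12\big(u(e,k)+u(e',k)\big).$$
Therefore $\operatorname{Var}f^\star\le\|y\|_2^2$, where
$$y_k=\sum_{e:\,k\in W_e}q^{a(e,k)+u(e,k)/2}.$$

By (4),
$$a+\tfrac u2=\tfrac34a+\tfrac14(a+u)+\tfrac u4\ge\mathrm{dist}(k,j)+\tfrac{s+u}4.$$
Given the head $j$, the pair $(s,u)$ determines $(e,k)$. Using (3) and $1-q^{1/4}\ge p/4$, we get
$$\|y\|_2^2=\sum_e\sum_{k\in W_e}y_k\,q^{a+u/2}\le\sum_j\phi_y(j)\sum_{s,u\ge0}q^{(s+u)/4}\le\frac{16}{p^2}\Lambda\|y\|_2.$$
This proves part 1.

**Step 4: One edge under a change of measure.** Fix the labels. Take $\mathcal A$, $Q$ and $\delta$ as in Appendix A, revealing the $\xi_k$ in topological order. Fix an edge $e=(i,j)$, and list $W_e$ from last to first as $k_0,\dots,k_{n-1}$. Put
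$$L_a=\prod_{a'>a}\xi_{k_{a'}},\qquad H=\max_aq^a|\delta_{k_a}|.$$
Telescoping gives $Z_e-q^n=\sum_aq^aL_a(\xi_{k_a}-q)$. Both $L_a$ and $\delta_{k_a}$ are determined before $k_a$ is revealed. Hence
$$|\mathbb E_QZ_e-q^n|\le\mathbb E_Q\sum_aq^aL_a|\delta_{k_a}|.$$

First consider the indices with $\delta_{k_a}>p/2$. If there are any, let $a_0$ be the smallest. Since $\delta_k\le p$, they contribute at most $\sum_{a\ge a_0}pq^a=q^{a_0}\le2H/p$ to the sum.

At every other index, the conditional $Q$-probability that $\xi_{k_a}=0$ is $p-\delta_{k_a}\ge p/2$. The expected contribution of these indices is therefore at most
$$\frac2p\,\mathbb E_Q\sum_aq^a|\delta_{k_a}|\,L_a(1-\xi_{k_a})\le\frac2p\,\mathbb E_QH.$$
The last step uses that $L_a(1-\xi_{k_a})=1$ for at most one $a$, namely that of the earliest target in $W_e$.

By (4), $H\le\phi_{|\delta|}(j)$. Combining the two cases,
$$|\mathbb E_QZ_e-\mathbb EZ_e|\le\frac4p\,\mathbb E_Q\,\phi_{|\delta|}(j).$$

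**Step 5: The tails.** Each node is the head of at most $m$ edges. Summing over edges and applying (3) and (1) gives
$$|\mathbb E_Qf^\star-\mathbb Ef^\star|\le\frac{4m\Lambda}p\,\mathbb E_Q\|\delta\|_2\le\frac{4m\Lambda}p\sqrt{\tfrac12\log\tfrac1{P(\mathcal A)}}.$$
Let $\mathcal A$ be $\{f^\star-\mathbb Ef^\star\ge t\}$ or $\{f^\star-\mathbb Ef^\star\le-t\}$. If $P(\mathcal A)>0$, the left side is at least $t$. Hence $P(\mathcal A)\le\exp\big(-p^2t^2/(8m^2\Lambda^2)\big)$. ∎

### Proof of Theorem 6

**Step 1: Upper bounds.** A connected DAG obeying $b$ has $|E|\ge d/2$ and $\Lambda(\mathcal G)\le\Lambda(b)$. Under random labels, Lemma 2 gives $\mathbb Eg^\star=\mu(\mathcal G)$, so $\sigma(\mathcal G)\le\sqrt{\operatorname{Var}g^\star}$. Both upper bounds now follow from part 1 of Theorem 5.

**Step 2: Halving a forest.** Let $F_0$ be any out-forest on $V$ obeying $b$. Form $F_1$ by keeping the $\lfloor|\tau|/2\rfloor$ shallowest nodes of each tree $\tau$. A tree with at least two nodes keeps at least a third of its nodes, and hence at least a third of its weight. Let $F_2$ consist of $\lfloor d/2\rfloor$ isolated nodes. Then
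$$\|F_0\|^2\le9\|F_1\|^2+d\le9\|F_1\|^2+3\|F_2\|^2.$$
So one of $F_1$ and $F_2$, which we call $F$, has $\|F\|\ge\|F_0\|/\sqrt{12}$. It has $N\le d/2$ nodes.

**Step 3: The graph.** List the nodes of $F$ in topological order as $v_1,\dots,v_N$. Call the remaining nodes $z_1,\dots,z_{d-N}$. Let $\mathcal G$ consist of

- the forest $F$;
- the path $z_1\to z_2\to\dots\to z_{d-N}$;
- the edges $z_t\to v_t$ for $t\le N$.

This DAG is connected and obeys $b$, since each $z_t$ has at most two children. Its in-degrees are at most two, and $|E|\le3d/2$.

The set $\mathrm{An}(v_t)$ consists of $z_1,\dots,z_t$ and the branch of $F$ from the root to $v_t$. Hence $W_{(z_t,v_t)}$ consists of that branch and $z_t$. It has $\mathrm{depth}(v_t)+2$ elements.

**Step 4: Conditioning on the roots.** Let $\mathcal R$ be the $\sigma$-field generated by the variables $\xi_\rho$, where $\rho$ ranges over the roots of $F$. Each node of $\mathcal G$ descends from at most one such root, so each witness set contains at most one. Therefore
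$$M:=\mathbb E[T\mid\mathcal R]-\mathbb ET=\sum_\rho\lambda_\rho(\xi_\rho-q),\qquad\lambda_\rho=\sum_{e:\,\rho\in W_e}q^{|W_e|-1}.$$
By Step 3, $\lambda_\rho\ge q\,w(\tau_\rho)$, where $\tau_\rho$ is the tree of $\rho$. Thus $\|\lambda\|_2\ge q\|F\|$.

Let $M'$ be an independent copy of $M$, built from variables $\xi'_\rho$. Each difference $\xi_\rho-\xi'_\rho$ is distributed as a uniform sign times an independent Bernoulli$(2pq)$ variable. Apply Jensen's inequality to the Bernoulli factors, and then (2):
$$\mathbb E|M|\ge\tfrac12\mathbb E|M-M'|\ge\frac{pq\,\|\lambda\|_2}{\sqrt2}\ge\frac{pq^2\|F_0\|}{\sqrt{24}}.$$

**Step 5: Lower bounds.** In the SCM of Lemma 4, every estimator has $\mathbb E[f\mid\mathcal R]\ge(\mathbb ET+M)/2$. Since $\mathbb EM=0$, Jensen's inequality gives
$$\mathbb E\big(f-\tfrac12\mathbb ET\big)_+\ge\tfrac12\mathbb EM_+=\tfrac14\mathbb E|M|.$$
Divide by $|E|\le3d/2$ and use $6\sqrt{24}<32$. This gives $\sigma(\mathcal G)\ge pq^2\|F_0\|/(32d)$.

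For the fixed-label statement, label the nodes in reverse topological order. Then $f^\star=T$, and $\sqrt{\operatorname{Var}T}\ge\mathbb E|M|$ gives the same bound. Finally, choose $F_0$ with $\|F_0\|=\Lambda(b)$. ∎

### Proof of Theorem 7

By Theorem 6, it suffices to show that $qd^{1-\alpha}\le\Lambda(b)\le5d^{1-\alpha}$.

**Upper bound.** Let $\tau$ be a tree with $s$ nodes and out-degrees at most $\Delta$, and put $L=\lfloor\log_\Delta s\rfloor$. We have $q\le\Delta^{-\alpha}$ and $\Delta^{1-\alpha}\ge\sqrt2$. Separating the depths up to $L$ from the rest gives
$$w(\tau)\le\sum_{r=0}^L\Delta^{(1-\alpha)r}+s\Delta^{-\alpha(L+1)}\le\Big(\frac1{1-2^{-1/2}}+1\Big)s^{1-\alpha}\le5s^{1-\alpha}.$$
Since $2-2\alpha\ge1$, we obtain $\|F\|^2\le25\sum_\tau|\tau|^{2-2\alpha}\le25d^{2-2\alpha}$.

**Lower bound.** If $\alpha=1/2$, take $d$ isolated nodes. Otherwise $q=\Delta^{-\alpha}$, and we take the $\Delta$-ary tree on $d$ nodes, filled level by level. Its depth is at most $1+\log_\Delta d$, so its weight is at least $d\,q^{1+\log_\Delta d}=qd^{1-\alpha}$. ∎

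### Proof of Theorem 8

Let $d\ge3$, and define $R>0$ by $(1-\beta)^R\log d=1$. Since $1/(1-\beta)=(\gamma-1)/(\gamma-2)$, we have $q^R=(\log d)^{-\eta}$. By Theorem 6, it suffices to show that $\Lambda(b)=\Theta(dq^R)$.

**Upper bound.** Any $s$ nodes have at most $K's^{1-\beta}d^\beta$ children in total, where $K'=K/(1-\beta)$. Let $\ell_r$ be the number of nodes at depth $r$ in a tree $\tau$ obeying $b$. Induction from $\ell_0=1$ gives
$$\ell_r\le(K')^{1/\beta}\,d^{\,1-(1-\beta)^r}=(K')^{1/\beta}\,d\,\exp\big(-(1-\beta)^{r-R}\big).$$
By Cauchy–Schwarz,
$$w(\tau)^2\le|\tau|\sum_{r\ge0}q^{2r}\ell_r\le(K')^{1/\beta}\,|\tau|\,d\,q^{2R}\sum_{r\ge0}q^{2(r-R)}\exp\big(-(1-\beta)^{r-R}\big).$$
The last sum is bounded independently of $R$. Its terms decay geometrically for $r\ge R$, and doubly exponentially in $R-r$ for $r<R$. Summing over the trees of a forest gives $\Lambda(b)^2=O(d^2q^{2R})$.

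**Lower bound.** Build a tree on $1,\dots,d$ in breadth-first order, giving node $k$ exactly $b_k$ children until the nodes run out. Let $s_r$ count the nodes of depth at most $r$. Since $b_k\ge(d/k)^\beta$,
$$s_{r+1}=\min\Big\{d,\ 1+\sum_{k\le s_r}b_k\Big\}\ge s_r^{1-\beta}d^\beta.$$
Hence $s_r\ge d^{1-(1-\beta)^r}$, and so $s_{\lceil R\rceil}\ge d/\mathrm e$. The tree therefore has weight at least $q^{R+1}d/\mathrm e$.

If this tree is used as $F_0$ in the proof of Theorem 6, then for large $d$ we may take $F$ to be its first $\lfloor d/2\rfloor$ nodes. Node $k$ keeps all $b_k$ children whenever $1+K'k^{1-\beta}d^\beta\le\lfloor d/2\rfloor$. This holds for the first $\Omega(d)$ nodes. ∎

### Proof of Theorem 9

Write $d=5n$. Let $\delta>0$ be a small constant, chosen at the end in terms of $\zeta$. The constants in $O(\delta n)$ and $O(\delta n^2)$ are absolute. All estimates are uniform over $p\in[1/4,3/4]$.

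**Step 1: The graph.** Let $r=\lceil6/\delta^2\rceil$, and take $r$ independent uniform perfect matchings between two sets of size $n$. Fix one subset on each side, both of size at least $\delta n/2$. They span no edge with probability at most $\mathrm e^{-r\delta^2n/4}<4^{-n}$. So some outcome joins every such pair of subsets. Take its union with $r$ disjoint perfect matchings, which puts all degrees between $r$ and $2r$.

Take node sets $A$, $B$, $A'$ of size $n$, and $B'$ of size $2n$. Direct one copy of the bipartite graph from $A$ to $A'$, and one copy from $B$ to each half of $B'$. Then:

$(\ast)$ Any set of at least $\delta n$ nodes of $A$ sends an edge into any set of at least $\delta n$ nodes of $A'$. The same holds for $B$ and $B'$.

Finally, give each $y\in B'$ one more parent $x(y)\in A'$, using each node of $A'$ twice. All total degrees are at most $\Delta=4r$.

**Step 2: The model and its score.** Let
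$$X_j=N_j+\mathbf 1\{X_i\ge2\text{ for some }i\in\mathrm{Pa}(j)\},$$
with the $N_j$ independent and uniform on $[0,1)$. The intervention on $k$ makes $X_k$ uniform on $[2,3)$. Then $D_{kj}=\mathbf 1\{(k,j)\in E\}$ for $j\ne k$, so restricted faithfulness holds.

Let $C(\pi)$ count the pairs in which a target precedes a non-target. Up to a term that does not depend on $\pi$,
$$S(\pi)=(1+cd)\,\#\{(k,j)\in E:\ k\in\mathcal I,\ \pi(k)<\pi(j)\}-\epsilon\,C(\pi).$$

Call $\pi$ *admissible* if every target precedes its children. Every edge of our graph starts at a source or ends at a sink. A reversed edge out of a target can therefore be repaired by moving a source to the front or a sink to the end. This reverses no other edge and changes $C$ by less than $d$, so it raises the score. Hence the maximizers are exactly the admissible orders that minimize $C$ among admissible orders. In a maximizer, every untargeted source precedes all targets, since otherwise moving it to the front would lower $C$.

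**Step 3: A typical event.** Define
$$H=(A\cup B)\cap\mathcal I,\qquad U_A=A'\setminus\mathcal I,$$
$$U_B=\{y\in B'\setminus\mathcal I:x(y)\notin\mathcal I\},\qquad U_0=\{y\in B'\setminus\mathcal I:x(y)\in\mathcal I\}.$$
Let $J=U_0\cup\big((A'\cup B')\cap\mathcal I\big)$. The untargeted sources, together with $H$, $U_A$, $U_B$ and $J$, partition $V$.

Let $\mathcal T$ be the event that

- $|A\cap\mathcal I|$ and $|B\cap\mathcal I|$ are within $\delta n$ of $pn$;
- $|U_A|$ is within $\delta n$ of $qn$, and $|U_B|$ is within $\delta n$ of $2q^2n$;
- at most $2\delta n$ edges out of $A\cup B$ end at a node with no targeted parent.

The last count has mean at most $6rn(3/4)^r$, which is at most $\delta n$ for small $\delta$. Each count is a sum of $O_\delta(n)$ indicators, and each indicator is independent of all but $O_\delta(1)$ others. Chebyshev's inequality gives $P(\mathcal T)=1-O_\delta(1/n)$.

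In Steps 4 and 5, assume $\mathcal T$ and let $\pi$ be any maximizer. By Step 2, an edge out of $A\cup B$ can be misoriented only if its head has no targeted parent. So at most $2\delta n$ such edges are misoriented.

**Step 4: Comparison with two block orders.** Let $t_A$ be the position in $\pi$ of the $\lceil\delta n\rceil$-th last node of $A\cap\mathcal I$, and define $t_B$ in the same way. A node after $t_A$ follows all but at most $\delta n$ nodes of $A\cap\mathcal I$, and likewise for $B$. Admissibility and $(\ast)$ imply:
$$\text{fewer than }\delta n\text{ nodes of }A'\text{ precede }t_A,\ \text{ and fewer than }\delta n\text{ nodes of }B'\text{ precede }t_B.\tag{5}$$

Each $y\in U_0$ follows $x(y)$. By (5), all but at most $3\delta n$ nodes of $U_0$ therefore come after both $t_A$ and $t_B$. Also, all but at most $2\delta n$ nodes of $U_A\cup U_B$ come after $\min(t_A,t_B)$.

Let $L$ count the nodes of $U_A\cup U_B$ after $\max(t_A,t_B)$. Let $C_J$ be the contribution to $C(\pi)$ of the pairs inside $J$. Counting the nodes of $H$ that precede each node of $U_A\cup U_B\cup U_0$ gives
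$$C(\pi)\ge pn\big(|U_A|+|U_B|+L\big)+|H||U_0|+C_J-O(\delta n^2).$$

Now consider the two orders
$$(\text{untargeted sources},\ A\cap\mathcal I,\ U_A,\ B\cap\mathcal I,\ U_B,\ J),$$
$$(\text{untargeted sources},\ B\cap\mathcal I,\ U_B,\ A\cap\mathcal I,\ U_A,\ J),$$
where $J$ keeps its order from $\pi$. Both are admissible, because all children of targets in $J$ lie in $J$. The smaller of their values of $C$ is
$$pn\big(|U_A|+|U_B|+\min\{|U_A|,|U_B|\}\big)+|H||U_0|+C_J+O(\delta n^2).$$
Since $\pi$ minimizes $C$ and $p\ge1/4$, it follows that
$$L\le\min\{|U_A|,|U_B|\}+O(\delta n).\tag{6}$$

**Step 5: The two modes.**

*Case $t_A<t_B$.* By (5), $L$ counts all but at most $\delta n$ nodes of $U_B$. Then (6) shows that $|U_B|\le|U_A|+O(\delta n)$, and that only $O(\delta n)$ nodes of $U_A$ follow $t_B$. A misoriented edge $(x(y),y)$ has $x(y)\in U_A$, and either $x(y)$ follows $t_B$ or $y$ precedes $t_B$. Together with Step 3, this gives $f=O(\delta n)$.

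*Case $t_B<t_A$.* Now $L$ counts all but at most $\delta n$ nodes of $U_A$. Then (6) shows that $|U_A|\le|U_B|+O(\delta n)$, and that only $O(\delta n)$ nodes of $U_B$ follow $t_A$. By (5), all but $O(\delta n)$ nodes $y\in U_B$ satisfy $\pi(y)<t_A<\pi(x(y))$. Hence
$$f\ge2q^2n-O(\delta n)\ge n/8-O(\delta n).$$

For small $\delta$, the first case gives $f\le n/100=d/500$, and the second gives $f\ge n/10=d/50$.

**Step 6: Choosing $p$.** At $p=\frac12+\zeta$ we have $q-2q^2\ge\zeta/2$, so $|U_A|-|U_B|\ge(\zeta/2-2\delta)n$ on $\mathcal T$. For $\delta$ small in terms of $\zeta$, this excludes the second case. At $p=\frac12-\zeta$ we have $2q^2-q\ge\zeta$, which excludes the first case in the same way.

Fix any rule for selecting a maximizer. Then $P(f\ge d/50)$ is a polynomial in $p$. It equals $1-O_\delta(1/n)$ at $p=\frac12-\zeta$ and $O_\delta(1/n)$ at $p=\frac12+\zeta$. For large $n$, it therefore equals $1/2$ at some $p$ in between. At that $p$, Step 5 and the bound on $P(\mathcal T)$ give $P(f\le d/500)=\frac12-O_\delta(1/n)$. ∎
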